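\documentclass[11pt]{report}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ood}[1]{\left\|#1\right\|_{\mathrm{OOD}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[chapter]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{example}{Example}[chapter]

\title{Clipping, Coverage, and Out of Distribution Generalization\\[8pt]
\large When Regularized Fitted Q-Iteration Needs No Bellman Completeness}
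\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares can magnify a small bias in its targets once the input
distribution changes. Fitted Q-iteration feeds its predictions back as
targets, so it can diverge even when its function class contains $Q^*$. The
standard analyses avoid this by assuming that the class also represents
Bellman backups. We show that this assumption can be replaced by a property of
the regularizer alone: clipping one predictor towards another should have an
additive cost. ReLU networks of unrestricted depth with finite-precision
weights, penalized by their number of edges, have this property.

For such regularizers, a sufficiently penalized global least squares minimizer
magnifies bias by a factor arbitrarily close to one, up to an
$\tilde O(n^{-1/2})$ term, in a norm that controls the error under every
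covariate shift of bounded $\chi^2$ divergence. If the dynamics do not expand
this norm and the initial distribution is covered, regularized fitted
Q-iteration finds an $\epsilon$-optimal policy from $\tilde O(W/\epsilon^2)$
transitions. Here $W$ is the size of a network for $Q^*$, and the hidden
factors are polynomial in the horizon and the shift radius. The coverage
condition is stronger than $\chi^2$ concentrability. It holds for bounded
transition densities, and for hypercontractive dynamics whose densities are
exponentially large in the dimension. When transition densities are bounded
relative to a distribution the agent can sample, an explicit bonus also gives
online exploration with polynomial sample complexity. Finally, we prove a
converse on finite domains: among closed classes invariant under adding
constants, population fitted Q-iteration converges to $Q^*$ on all realizable
problems with full-support data exactly when the class is closed under maximum
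and minimum.
\end{abstract}

\tableofcontents

\chapter{Introduction}

Why should an agent trust a regression? It fits a value function on the states
it has seen, evaluates that function on the states that come next, and uses the
answers as targets for another fit. Every round is therefore an out of
distribution (OOD) problem, and the error of one round becomes a bias in the
labels of the next. A learner that merely doubles this bias is of little use
over a long horizon.

The last chapter of Arjovsky's thesis \cite{arjovsky} takes this view of
reinforcement learning and ends with two requests. The first is for
regularizers $I(Q)$ suited to the OOD problem hidden in Bellman regression. The
second is for exploration bonuses that can be calculated, and that make the
regularized fit an upper bound on the optimal Q-function.

The usual theory goes around the first request. It assumes \emph{Bellman
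completeness}, which says that the backup of any function the learner might
output can itself be represented at small cost. There is then essentially no
bias to magnify. But completeness is a statement about the unknown dynamics,
and enlarging the model can destroy it. We would much prefer to assume only
that $Q^*$ is simple. Under that assumption fitted Q-iteration has long been
known to diverge \cite{tvr96}, and the positive result of Xie and Jiang
\cite{xiejiang} gives up regression for a tournament between all pairs of
candidates.

Our goal is to show that regression can be kept. Suppose the conditional mean
of the targets lies within $\delta$ of a simple function $f$. If the fitted
function leaves the band $f\pm\delta$, clipping it back lowers its loss. A
linear model cannot carry out this clipping. A ReLU network can, using a copy
of $f$ and nine more edges. So a network that minimizes a size-penalized loss
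cannot have much to gain from it, and must already lie in the band up to a
small mean square error. The learner knows neither $f$ nor $\delta$, and the
targets may be far too complicated to learn.

\section{Outline}

\begin{itemize}
\item Chapter \ref{chap:reg} is about regression. On a finite domain, among
closed classes invariant under adding constants, we characterize those for
which population least squares never magnifies bias
(Theorem \ref{theo:lattice}). This suggests a complexity measure, the
\emph{price} of a function. We then prove that, for targets near a function of
small price, strongly penalized least squares is almost nonexpansive under
$\chi^2$-bounded covariate shift (Theorem \ref{theo:ood}).

\item Chapter \ref{chap:rl} is about agents. Under a coverage condition,
regularized fitted Q-iteration has a sample complexity governed by the price of
$Q^*$, with no assumption on the complexity of any backup
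(Theorem \ref{theo:fqi}). Under a stronger condition, and given unlabeled
inputs from a reference distribution, a bonus yields efficient exploration
(Theorem \ref{theo:explore}). We discuss earlier work once these statements are
available.

\item Chapter \ref{chap:forward} describes where the results fall short.
\end{itemize}

Our guarantees are statistical. They concern minimizers of a penalized loss,
and we make no claim that gradient descent finds them. All proofs are in
Appendix \ref{app:proofs}.

\section{Definitions and Terminology}
\label{sec:defs}

\begin{itemize}
\item Inputs lie in $\cX$ and have training distribution $\mu$. We write
$\|\cdot\|_q$ for the $L^q(\mu)$ norm, $\|\cdot\|_\infty$ for the supremum
norm, and $u_+=\max(u,0)$. All functions are measurable.

\item Labels lie in $[0,1]$. Given $n$ examples, the empirical risk is
$\hat R(g)=\frac1n\sum_i(g(x_i)-y_i)^2$. The conditional mean of the label is
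$m(x)=\EE[Y\mid X=x]$.

\item A \emph{regularizer} is a map $I:\cG\to\{1,2,\dots\}$ on a countable
class $\cG$ of functions $\cX\to[0,1]$. We assume that $0\in\cG$, that
$I(0)=1$, and that for some \emph{capacity} $L\ge1$,
\begin{equation}\label{eq:capacity}
|\{g\in\cG:I(g)\le s\}|\le e^{Ls}\qquad\text{for }1\le s\le n .
\end{equation}

\item We fix an integer $N\ge n$ and the grid $D=\{0,1/N,\dots,1\}$. For a
failure probability $p\in(0,1)$ we put $\ell=L+\log(4(N+1)/p)$.

\item A Markov decision process (MDP) has states $\cS$, a finite action set
$\cA$, a random initial state $s_0$, and a discount $\gamma\in(0,1)$. Its
inputs are the pairs $x=(s,a)$. Rewards lie in $[0,1-\gamma]$, so values lie in
$[0,1]$. The Bellman operator is
\[
TQ(x)=\EE\big[r+\gamma\max_{a'}Q(s',a')\,\big|\,x\big],
\]
and $Q^*$ is its fixed point. The expected discounted return of a policy is
$V(\pi)$, and the optimal one is $V^*$.
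\end{itemize}

Sections \ref{sec:example} and \ref{sec:lattice} deal with infinite data. There
we allow functions and rewards to take any real values.

\chapter{Regularization and Out of Distribution Generalization}
\label{chap:reg}

\section{A Motivating Example}
\label{sec:example}

The following is a version of the counterexample in \cite{tvr96}.

\begin{example}\label{ex:two}
There are two inputs, a common one with probability $1-\alpha$ and a rare one
with probability $\alpha$. The model predicts $(w,\,w/\sqrt\alpha)$ for a
parameter $w\in\RR$. The function we want is $f=(0,0)$, but both labels carry a
bias $\delta>0$. Least squares returns
\[
w=\delta\,\frac{1-\alpha+\sqrt\alpha}{2-\alpha}\ \ge\ \frac\delta2 ,
\]
so the error on the rare input is at least $\delta/(2\sqrt\alpha)$.

Now regard the inputs as states of an MDP with one action and zero rewards, in
which both states lead to the rare one. Then $Q^*=f$, and the labels produced
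by a parameter $w>0$ have bias $\gamma w/\sqrt\alpha$. Fitted Q-iteration
diverges whenever $\gamma>2\sqrt\alpha$.
\end{example}

The data here are infinite, every state is observed, and the model contains the
right answer. Moreover, for small $\alpha$ the large prediction on the rare
input is bad even for the \emph{training} loss. Clipping it to $\delta$ would
be an improvement. It survives because the clipped function is not in the
class.

\section{Which Classes Can Be Trusted?}
\label{sec:lattice}

Is the inability to clip the only obstruction? Call $g$ a \emph{projection} of
$m$ onto $\cF$ under $\mu$ if it minimizes $\|g-m\|_2$ over $\cF$. We do not
assume that $\cF$ is convex.

\begin{theo}\label{theo:lattice}
Let $\cX$ be finite, and let $\cF\subseteq\RR^\cX$ be nonempty, closed, and
invariant under adding constants. The following statements are equivalent, with
$\mu$ ranging over all distributions of full support.
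\begin{enumerate}
\item[(A)] $\cF$ is closed under pointwise maximum and minimum.
\item[(B)] Regression preserves bounds. For all $\mu$, all $m$, every
projection $g$ of $m$, and every $f\in\cF$, if $m\ge f$ then $g\ge f$, and if
$m\le f$ then $g\le f$.
\item[(C)] Regression does not magnify bias. For all such $\mu,m,g,f$, we have
$\|g-f\|_\infty\le\|m-f\|_\infty$.
\item[(D)] Realizability suffices for fitted Q-iteration. Take any discounted
MDP whose state-action pairs are identified with $\cX$ and for which
$Q^*\in\cF$, any $\mu$, and any $Q_0\in\cF$. If $Q_{k+1}$ is a projection of
$TQ_k$ for each $k$, then $Q_k\to Q^*$.
\end{enumerate}
\end{theo}
\begin{proof}
See Section \ref{pf:lattice}.
\end{proof}

At first sight this is discouraging. Closing the affine functions under maximum
and minimum already gives all continuous piecewise affine functions, which is
far too large a class to fit by unpenalized least squares. The way out is to
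allow these operations and charge for them.

\section{The Price of a Function}

Let $S_\delta(u)=(u-\delta)_+-(-u-\delta)_+$ be the signed amount by which $u$
leaves $[-\delta,\delta]$.

\begin{defi}\label{defi:price}
The \emph{edits of $g$ towards $f$} are the functions
\[
g-\theta\,S_\delta(g-f),\qquad \max(g,\,f-\delta),\qquad (g-\delta)_+,
\qquad\text{with }\theta,\delta\in D .
\]
The \emph{price} $c(f)$ of $f\in\cG$ is the least $c\ge I(f)$ such that, for
every $g\in\cG$, every edit $g'$ of $g$ towards $f$ belongs to $\cG$ and
satisfies $I(g')\le I(g)+c$. If there is no such $c$, the price is infinite.
\end{defi}

The first edit moves $g$ a fraction $\theta$ of the way to the band
$f\pm\delta$, and we call it a \emph{soft clip}. The other two are needed only
for exploration. All three keep values in $[0,1]$. What matters in the
definition is that $I(g)$ has coefficient one, so the cost of a repair does not
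grow with the function being repaired. Note also that the price involves
neither the data nor the dynamics.

\begin{example}[ReLU networks]\label{ex:relu}
Let $\cX\subseteq\RR^d$. A network is a directed acyclic graph whose sources
are the $d$ coordinates and the constant $1$. Every other node forms a weighted
sum of its predecessors and applies either the identity or a ReLU, and one such
node is the output. Weights are multiples of $1/N$ in $[-N,N]$. Let $\cG$
consist of the functions $\cX\to[0,1]$ computed by networks, and let $I(g)$ be
the least number of edges needed.

Each edge is specified by its endpoints and its weight, and each node by its
activation. Thus at most $(6N^2s(s+d+1))^s$ functions have $I\le s$, and
\eqref{eq:capacity} holds with $L=\log(6N^3(N+d+1))$. Given networks for $g$
and $f$, the soft clip
\[
g-\theta(g-f-\delta)_++\theta(f-g-\delta)_+
\]
takes nine more edges, and the other edits take fewer. Hence
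\[
c(f)\le I(f)+9\qquad\text{for every }f\in\cG .
\]
\end{example}

\begin{example}[Stacks over a finite class]\label{ex:stack}
Let $\cF$ be any finite class of functions $\cX\to[0,1]$ containing $0$. A
stack of height $s$ starts from a member of $\cF$ and applies $s-1$ edits, each
towards some member of $\cF$. Let $I(g)$ be the least height of a stack
computing $g$. Then $L=\log(3|\cF|(N+1)^2)$ is a valid capacity, and every
$f\in\cF$ has price $1$.
\end{example}

\section{Generalizing with Cheap Edits}

We need a way to measure errors out of distribution. Fix a radius $\Lambda\ge1$
and define
\begin{equation}\label{eq:norm}
\ood{v}=\min_{\delta\ge0}\Big\{\delta+\Lambda\,\|(|v|-\delta)_+\|_2\Big\}.
\end{equation}
An error is thus split into a uniform part, which no shift can enlarge, and an
excess, which a shift can enlarge by a factor $\Lambda$. By Cauchy--Schwarz,
every test distribution $\nu$ with $\|d\nu/d\mu\|_2\le\Lambda$ satisfies
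\[
\EE_\nu|v|\le\ood{v}.
\]
So \eqref{eq:norm} bounds the worst-case error over a $\chi^2$ ball of
environments. It is homogeneous and increasing in $|v|$. It satisfies the
triangle inequality because
$(|u+v|-\delta-\delta')_+\le(|u|-\delta)_++(|v|-\delta')_+$. We also have
\begin{equation}\label{eq:sandwich}
\|v\|_2\le\ood{v}\le\min\{\|v\|_\infty,\ \Lambda\|v\|_2\}.
\end{equation}

Our learner is ordinary penalized least squares. For a tolerance $\theta\in D$
with $0<\theta\le1/2$, let
\begin{equation}\label{eq:erm}
\hat g\in\argmin_{g\in\cG}\ \hat R(g)+\lambda I(g),
\qquad\lambda=\frac{32\Lambda^2}{\theta^3}\cdot\frac{\ell}{n}.
\end{equation}

\begin{theo}\label{theo:ood}
Let $I$ be a regularizer as in Section \ref{sec:defs}, and fix $f\in\cG$ of
finite price. Draw $n$ independent examples from any distribution on
$\cX\times[0,1]$ with input marginal $\mu$. With probability at least $1-p$,
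every minimizer in \eqref{eq:erm} satisfies
\[
\ood{\hat g-f}\ \le\ (1+3\theta)\ood{m-f}
+\frac{9\Lambda^2}{\theta^2}\sqrt{\frac{c(f)\,\ell}{n}} .
\]
\end{theo}
\begin{proof}
See Section \ref{pf:ood}.
\end{proof}

In words, if the labels are biased away from $f$ by at most $\delta$, then in
every environment of the ball the fit is on average within
$(1+3\theta)\delta$ of $f$, plus a statistical term. That term depends on the
price of $f$, and not on the complexity of $m$. The usual route, an
in-distribution oracle inequality followed by a change of measure, multiplies
$\delta$ by a factor of order $\Lambda$. Example \ref{ex:two}, with
$\Lambda=\alpha^{-1/2}$, shows that this factor really occurs when clipping is
unavailable.

Two things separate this bound from its in-distribution counterpart. The price
$c(f)$ takes the place of $I(f)$, and the penalty exceeds the customary
$\ell/n$ by a factor of order $\Lambda^2/\theta^3$. For ReLU networks the first
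change costs nine edges, so only the strength of the penalty has to be
adjusted.

\chapter{Reinforcement Learning and Exploration}
\label{chap:rl}

A factor $1+3\theta$ is small enough for the discount to absorb. To use this,
we need the distribution shifts created by the MDP to stay within the range
that our norm controls.

\section{Coverage}

An error $v$ in a Q-function reaches the next regression through the operator
\[
Mv(x)=\EE\big[\max_{a'}|v(s',a')|\,\big|\,x\big],
\qquad\text{since}\quad|TQ-TQ'|\le\gamma M(Q-Q').
\]

\begin{assu}[Coverage at radius $\Lambda$]\label{assu:cov}
For every bounded $v$,
\[
\ood{Mv}\le\ood{v}\qquad\text{and}\qquad\EE\max_a|v(s_0,a)|\le\ood{v}.
\]
\end{assu}

No function class appears in this assumption. Its two extremes are familiar.
With one action and a stationary $\mu$ that is also the law of $s_0$, it holds
for $\Lambda=1$, where the norm is $\|\cdot\|_2$. On a finite domain with full
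support, it holds for $\Lambda=(\min_x\mu(x))^{-1/2}$, where the norm is
$\|\cdot\|_\infty$. We are interested in the cases between them.

Call the MDP \emph{$C$-smooth} with respect to $\mu$ if, for all bounded
$v\ge0$ and all $x$,
\begin{equation}\label{eq:smooth}
Mv(x)\le C\,\EE_\mu v\qquad\text{and}\qquad
\EE\max_av(s_0,a)\le C\,\EE_\mu v .
\end{equation}
This holds with $C=C_\cS C_\cA$ under the assumption of \cite{xiejiang}, which
asks that the initial law and all transition laws have density at most $C_\cS$
relative to the state marginal of $\mu$, and that $\mu(a\mid s)\ge1/C_\cA$.

\begin{prop}\label{prop:cov}
Assumption \ref{assu:cov} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The MDP is $C$-smooth and $\Lambda=\sqrt C$.
\item[(ii)] For some $2<q<\infty$ and $K\ge1$, all bounded $v$ satisfy
$\|Mv\|_q\le K\|v\|_2$ and $\EE\max_a|v(s_0,a)|\le K\|v\|_2$, and
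$\Lambda=(2K)^{q/(q-2)}$.
\end{enumerate}
\end{prop}
\begin{proof}
See Section \ref{pf:cov}.
\end{proof}

The second case says that any gain of integrability is enough. This matters in
high dimension, where transition densities tend to be enormous.

\begin{example}[Noisy dynamics in high dimension]\label{ex:cube}
Let $\cS=\{-1,1\}^d$, with $\mu$ and $s_0$ uniform. Action $a$ applies a map
$F_a:\cS\to\cS$ and then flips each bit independently with probability
$(1-\rho)/2$, where $0<\rho<1$. The maps are unknown and arbitrarily
complicated. We ask only that each be at most $B$-to-one.

Let $U_\rho$ be the operator that averages over the bit flips. Bonami's
inequality \cite{bonami} states that $\|U_\rho h\|_q\le\|h\|_2$ under the
uniform measure, for $q=1+\rho^{-2}$. With $h=\max_a|v(\cdot,a)|$ we have
$Mv(s,a)=U_\rho h(F_a(s))$ and $\|h\|_2\le|\cA|^{1/2}\|v\|_2$. So (ii) holds
with $K=B^{1/q}|\cA|^{1/2}$, and $\Lambda$ does not depend on $d$. In contrast,
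the best smoothness constant is $C=|\cA|(1+\rho)^d$.
\end{example}

A simple $Q^*$ does not force simple dynamics. Take any $f$ with values within
$(1-\gamma)/4$ of $1/2$, and any transition law. The rewards
$r(x)=f(x)-\gamma\EE[\max_{a'}f(s',a')\mid x]$ lie in $[0,1-\gamma]$ and give
$Q^*=f$.

\section{Fitted Q-Iteration}

We are given $n$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\mu$.
Starting from $Q_0=0$, and reusing the same data in every round, we compute
\begin{equation}\label{eq:fqi}
Q_{k+1}\in\argmin_{Q\in\cG}\ \frac1n\sum_{i=1}^n
\Big(Q(x_i)-r_i-\gamma\max_{a'}Q_k(s_i',a')\Big)^2+\lambda I(Q).
\tag{FQI}
\end{equation}
This is the regularized Bellman regression of \cite[Section 5.2]{arjovsky},
with the target frozen in each round and, for now, no bonus.

\begin{theo}\label{theo:fqi}
Suppose Assumption \ref{assu:cov} holds and $n\ge28/(1-\gamma)$. Choose
$\theta\in D$ between $(1-\gamma)/28$ and $(1-\gamma)/14$, and take $\lambda$
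as in \eqref{eq:erm}. Fix any $f\in\cG$ of finite price. With probability at
least $1-p$, for all $k\ge0$,
\[
\ood{Q_k-Q^*}\ \le\ e^{-k(1-\gamma)/7}
+\frac{22}{1-\gamma}\ood{f-Q^*}
+\frac{126\,\Lambda^2}{(1-\gamma)\,\theta^2}\sqrt{\frac{c(f)\,\ell}{n}} .
\]
Moreover, any policy $\pi_k$ that is greedy for $Q_k$ satisfies
$V^*-V(\pi_k)\le\frac{2}{1-\gamma}\ood{Q_k-Q^*}$.
\end{theo}
\begin{proof}
See Section \ref{pf:fqi}.
\end{proof}

The algorithm uses $\Lambda$ and $\gamma$ to set the penalty, but it knows
nothing about $f$ or its price. The backups $TQ_k$ need not be close to any
function of moderate complexity, so each regression may fit its own targets
poorly. Substituting our two examples gives the following.

\begin{coro}\label{coro:relu}
Suppose Assumption \ref{assu:cov} holds, and $Q^*$ is computed by a network of
Example \ref{ex:relu} with $W$ edges. For $\epsilon\in(0,1)$, \eqref{eq:fqi}
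with the edge-count penalty, tuned as above, returns an $\epsilon$-optimal
policy with probability at least $1-p$ from
\[
n=O\!\left(\frac{\Lambda^4\,W\log(Nd/p)}{(1-\gamma)^8\,\epsilon^2}\right)
\]
transitions, after
$O\big(\frac1{1-\gamma}\log\frac2{(1-\gamma)\epsilon}\big)$ rounds. If instead
$Q^*$ belongs to a finite class $\cF$, the same holds for the stacks of
Example \ref{ex:stack}, with $\log(|\cF|N/p)$ in place of $W\log(Nd/p)$.
\end{coro}

For stacks, the global minimization can be avoided. Start each regression at
the least squares fit in $\cF$. As long as some soft clip towards a member of
$\cF$ lowers $\hat R$ by more than $\lambda$, apply it. This stops after at
most $1/\lambda$ edits. Each search, for a given $\delta$, minimizes a sum of
per-example losses over a single member of $\cF$. Theorems \ref{theo:ood} and
\ref{theo:fqi} hold unchanged for this procedure when $f\in\cF$, as we check
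in Section \ref{pf:ood}.

\section{Exploration and Bonuses}

Suppose now that nobody hands us transitions. The agent has to collect them by
acting from $s_0$. We assume that it can draw \emph{unlabeled} inputs from a
reference distribution $\mu$ for which the MDP is $C$-smooth. It cannot place
itself at those inputs, and many of them may be unreachable.

Each policy $\pi_j$ that the agent plays defines a training environment
\[
P_j=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t),
\]
from which one transition is obtained by stopping a rollout at a geometric
time. Start from $Q_1=1$, and for $j=1,\dots,J$ do the following.
\begin{enumerate}
\item Let $\pi_j$ be greedy for $Q_j$. Collect $n$ independent transitions from
$P_j$, and label them $y_i=r_i+\gamma\max_{a'}Q_j(s_i',a')$.
\item Draw independent $\tilde x_1,\dots,\tilde x_n\sim\mu$, and compute
\begin{equation}\label{eq:bonus}
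g_j\in\argmin_{g\in\cG}\ \hat R(g)-\frac{2\tau}{n}\sum_{i=1}^ng(\tilde x_i)
+\lambda I(g).
\end{equation}
\item Set $Q_{j+1}=\min(Q_j,g_j)$.
\end{enumerate}

The middle term of \eqref{eq:bonus} is the bonus. Indeed, whenever
$b_j=\tau\,d\mu/dP_j$ exists in $L^2(P_j)$,
\[
\EE_{P_j}(g-Y)^2-2\tau\,\EE_\mu g=\EE_{P_j}(g-Y-b_j)^2+\text{constant}.
\]
We are therefore regressing on targets of the form $Y+b_j(X)$, as proposed in
\cite{arjovsky}. On a table, $b_j$ is inversely proportional to the frequency
of visits. In general it plays the role of an inverse pseudocount
\cite{bellemare}, although no density is ever estimated.

\begin{theo}\label{theo:explore}
Let the MDP be $C$-smooth with respect to $\mu$, and let $\tau\in D$ satisfy
$0<\tau\le(1-\gamma)/4$. Suppose some $f\in\cG$ has
$\|f-Q^*\|_\infty\le\tau$ and $c(f)\le c$. Run the agent above with
\[
J=\lceil C/\tau\rceil,\qquad\lambda=\frac{\tau^2}{3cCJ},\qquad
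n\ge\frac{12\,(L+\log(3J/p))}{c\,\lambda^2}.
\]
With probability at least $1-p$, the targets are approximately optimistic at
every input and in every round,
\[
TQ_j(x)\ \ge\ Q^*(x)-\frac{5\tau}{1-\gamma}
\qquad\text{for all }x\in\cX,\ j\le J,
\]
and the policies played are near-optimal on average,
\[
\frac1J\sum_{j=1}^J\big(V^*-V(\pi_j)\big)\ \le\ \frac{10\,\tau}{1-\gamma}.
\]
\end{theo}
\begin{proof}
See Section \ref{pf:explore}.
\end{proof}

With $\tau$ of order $(1-\gamma)\epsilon$, this uses
$\tilde O\big(cLC^5/((1-\gamma)\epsilon)^7\big)$ rollouts. We have not tried to
optimize the exponents. For ReLU networks, $c$ is the size of a network
approximating $Q^*$, plus nine. The bonus, the backups and the dynamics are
never required to be representable.

\section{Related Work}

\paragraph{Stable approximation.}
The combination of function approximation, bootstrapping and off-policy data is
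known as the deadly triad \cite{suttonbarto}. Gordon \cite{gordon} and
Tsitsiklis and Van Roy \cite{tvr96} proved convergence for approximators that
are nonexpansive in the supremum norm, such as averagers and state aggregation,
and showed how expansion causes failure. On-policy linear methods are stable
because of an $L^2$ contraction \cite{tvr97}. Our norm interpolates between
these two arguments. Stable linear representations are studied in \cite{ghosh},
and a convergent max-plus version of fitted Q-iteration in \cite{maxplus}. For
convex sets and convex penalties, the connection between lattice operations and
order-preserving or sup-norm contractive maps is classical
\cite{cipriani,nishimura}. The equivalence of (A), (B) and (C) in
Theorem \ref{theo:lattice} belongs to that circle of ideas. We use it, together
with (D), to locate the property that a high-capacity regularizer should
approximate.

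\paragraph{Completeness and realizability.}
The standard finite-sample analyses of fitted Q-iteration require the backups
to be representable, at least approximately \cite{munos,chenjiang}. So do those
for regularized \cite{farahmand} and neural \cite{fan} versions. The closest
result to Theorem \ref{theo:fqi} is that of Xie and Jiang \cite{xiejiang}, who
first showed that realizability suffices under bounded transition densities.
Their tournament compares all pairs in a finite class and uses
$\tilde O(C^2\log|\cF|/((1-\gamma)^8\epsilon^4))$ samples. In that setting,
Corollary \ref{coro:relu} with $\Lambda^2=C$ replaces $\epsilon^{-4}$ by
$\epsilon^{-2}$, and does so by regression. It also covers
Example \ref{ex:cube}, where $C$ is exponential in the dimension.

Some condition beyond ordinary concentrability, meaning bounded density ratios
for the occupancies of all policies, is unavoidable. Foster et al.\
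\cite{foster} showed that concentrability and realizability together do not
permit sample-efficient offline learning by any algorithm. The case of partial
coverage is studied in \cite{liusnyderwei}. For online learning with smooth
transitions, Mhammedi, Foster and Rakhlin \cite{resets} avoid completeness by
resetting a simulator to previously visited states.
Theorem \ref{theo:explore} needs no such resets, but it needs samples from the
reference distribution, which they do not.

\paragraph{Misspecification under covariate shift.}
Amortila, Cao and Krishnamurthy \cite{amortila} showed that least squares over
a fixed class magnifies misspecification under covariate shift. They designed a
disagreement-based estimator that reduces the magnification to an absolute
constant. Theorem \ref{theo:ood} concerns penalized least squares itself, over
a class that can grow, and measures distance to the simple function $f$. In
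this form the constant can be brought arbitrarily close to one, which is what
allows the bound to be iterated.

\paragraph{Borrowed ideas.}
B{\l}asiok et al.\ \cite{blasiok} proved that loss minimization over large
networks yields multicalibration, because a violation could be repaired by a
few more units. Our argument has the same form, with a clip as the repair.
Comparing a minimizer with its truncation, and raising the truncation level to
exploit a gain of integrability, go back to De Giorgi \cite{degiorgi} and
Stampacchia \cite{stampacchia}. Expressions like \eqref{eq:norm} are the usual
duals of $\chi^2$-robust risks \cite{duchi}. In the exploration algorithm, the
decreasing estimates follow delayed Q-learning \cite{strehl}, and the linear
term resembles that of conservative Q-learning \cite{cql} with the sign
reversed.

\chapter{Looking Forward}
\label{chap:forward}

The main distance between these theorems and practice lies in the regularizer.
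We count edges, allow the depth to grow, and take a global minimizer. A clip
adds layers, so our bound on the price does not apply to a fixed architecture
trained with weight decay. On the other hand, the offline proof uses very
little optimality. It needs the fit to compete with $f$ in penalized loss, and
to admit no profitable soft clip towards $f$. Whether gradient methods find
such points is a concrete question that we leave open.

Coverage is the second limitation. Deterministic dynamics that concentrate mass
on rarely observed states will generally force $\Lambda$ to be large. In
addition, the penalty is tuned using $\Lambda$, and our explorer must be able
to sample $\mu$. We do not know whether this knowledge can be dispensed with,
nor whether the powers of $\Lambda$ and $1/(1-\gamma)$ are the right ones.

Finally, Theorem \ref{theo:lattice} is an exact characterization only for
function classes with infinite data. For regularizers and finite samples we
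have shown that a small price is sufficient. A matching necessary condition
would tell us exactly which inductive biases can safely be trained on their own
predictions.

\begin{thebibliography}{99}

\bibitem{amortila} P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating
covariate shift in misspecified regression with applications to reinforcement
learning. \emph{COLT}, 2024.

\bibitem{arjovsky} M. Arjovsky. \emph{Out of Distribution Generalization in
Machine Learning}. PhD thesis, New York University. arXiv:2103.02667.

\bibitem{bellemare} M. Bellemare, S. Srinivasan, G. Ostrovski, T. Schaul,
D. Saxton, and R. Munos. Unifying count-based exploration and intrinsic
motivation. \emph{NeurIPS}, 2016.

\bibitem{blasiok} J. B{\l}asiok, P. Gopalan, L. Hu, A. T. Kalai, and
P. Nakkiran. Loss minimization yields multicalibration for large neural
networks. \emph{ITCS}, 2024.

\bibitem{bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions
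de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 1970.

\bibitem{chenjiang} J. Chen and N. Jiang. Information-theoretic considerations
in batch reinforcement learning. \emph{ICML}, 2019.

\bibitem{cipriani} F. Cipriani and G. Grillo. Nonlinear Markov semigroups,
nonlinear Dirichlet forms and applications to minimal surfaces.
\emph{J. Reine Angew. Math.}, 2003.

\bibitem{degiorgi} E. De Giorgi. Sulla differenziabilit\`a e l'analiticit\`a
delle estremali degli integrali multipli regolari. \emph{Mem. Accad. Sci.
Torino}, 1957.

\bibitem{duchi} J. Duchi and H. Namkoong. Learning models with uniform
performance via distributionally robust optimization. \emph{Annals of
Statistics}, 2021.

\bibitem{fan} J. Fan, Z. Wang, Y. Xie, and Z. Yang. A theoretical analysis of
deep Q-learning. \emph{L4DC}, 2020.

\bibitem{farahmand} A.-m. Farahmand, M. Ghavamzadeh, C. Szepesv\'ari, and
S. Mannor. Regularized fitted Q-iteration for planning in continuous-space
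Markovian decision problems. \emph{American Control Conference}, 2009.

\bibitem{foster} D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu.
Offline reinforcement learning: fundamental barriers for value function
approximation. \emph{COLT}, 2022.

\bibitem{ghosh} D. Ghosh and M. G. Bellemare. Representations for stable
off-policy reinforcement learning. arXiv:2007.05520, 2020.

\bibitem{gordon} G. J. Gordon. Stable function approximation in dynamic
programming. \emph{ICML}, 1995.

\bibitem{cql} A. Kumar, A. Zhou, G. Tucker, and S. Levine. Conservative
Q-learning for offline reinforcement learning. \emph{NeurIPS}, 2020.

\bibitem{liusnyderwei} H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of
offline reinforcement learning with $Q^*$-approximation and partial coverage.
arXiv:2602.12107, 2026.

\bibitem{maxplus} Y. Liu and M. A. S. Kolarijani. Fitted Q-iteration via
max-plus-linear approximation. arXiv:2409.08422, 2024.

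\bibitem{resets} Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets
in online reinforcement learning. \emph{NeurIPS}, 2024.

\bibitem{munos} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted
value iteration. \emph{JMLR}, 2008.

\bibitem{nishimura} H. Nishimura and E. A. Ok. Solvability of variational
inequalities on Hilbert lattices. \emph{Mathematics of Operations Research},
2012.

\bibitem{stampacchia} G. Stampacchia. Le probl\`eme de Dirichlet pour les
\'equations elliptiques du second ordre \`a coefficients discontinus.
\emph{Annales de l'Institut Fourier}, 1965.

\bibitem{strehl} A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and
M. L. Littman. PAC model-free reinforcement learning. \emph{ICML}, 2006.

\bibitem{suttonbarto} R. S. Sutton and A. G. Barto. \emph{Reinforcement
Learning: An Introduction}. Second edition, MIT Press, 2018.

\bibitem{tvr96} J. N. Tsitsiklis and B. Van Roy. Feature-based methods for
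large scale dynamic programming. \emph{Machine Learning}, 1996.

\bibitem{tvr97} J. N. Tsitsiklis and B. Van Roy. An analysis of
temporal-difference learning with function approximation. \emph{IEEE
Transactions on Automatic Control}, 1997.

\bibitem{xiejiang} T. Xie and N. Jiang. Batch value-function approximation with
only realizability. \emph{ICML}, 2021.

\end{thebibliography}

\appendix
\chapter{Proofs}
\label{app:proofs}

\section{Proof of Theorem \ref{theo:lattice}}
\label{pf:lattice}

Projections exist because $\cF$ is closed and nonempty. Since $\cF$ is
invariant under adding constants, every projection $g$ of $m$ satisfies
\begin{equation}\label{eq:mean}
\EE_\mu(g-m)=0 .
\end{equation}

\paragraph{(A) $\Rightarrow$ (B).}
Suppose $m\ge f$ and $g<f$ somewhere. Then $\max(g,f)\in\cF$ is strictly closer
to $m$ wherever $g<f$, and equals $g$ elsewhere. This contradicts the
optimality of $g$. The other case is symmetric.

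\paragraph{(B) $\Rightarrow$ (A).}
Let $f,f'\in\cF$, and let $g$ be a projection of $m=\max(f,f')$. By (B),
$g\ge f$ and $g\ge f'$, so $g\ge m$. Then \eqref{eq:mean} gives $m=g\in\cF$.
Minima are handled in the same way.

\paragraph{(B) $\Rightarrow$ (C) $\Rightarrow$ (D).}
Applying (B) to $f\pm\|m-f\|_\infty$ gives (C). Applying (C) to $f=Q^*$ gives
\[
\|Q_{k+1}-Q^*\|_\infty\le\|TQ_k-Q^*\|_\infty\le\gamma\|Q_k-Q^*\|_\infty .
\]

\paragraph{(D) $\Rightarrow$ (B).}
Suppose (B) fails. We will build an MDP with one action and a wrong fixed
point. The construction is symmetric under a change of sign, so assume that
$m\ge f$, that $g$ is a projection of $m$ under $\mu$, and that $u=g-f$ has
$\min u<0$. By \eqref{eq:mean}, $\max u\ge0$. Write $\osc u=\max u-\min u$.

The function $\max(g,f)=f+u_+$ lies pointwise between $g$ and $m$, and
$\osc(u_+)\le\max u<\osc u$. Approximating it, we find $\beta:\cX\to(0,1)$ such
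that
\[
m'=g+\beta(m-g)\qquad\text{satisfies}\qquad\osc(m'-f)<\osc u .
\]
For any function $h$ we have, pointwise,
\[
\frac\mu\beta(h-m')^2=\mu(h-m)^2+\mu\Big(\frac1\beta-1\Big)(h-g)^2
+\text{a term independent of }h .
\]
Summing over $\cX$ shows that $g$ is the unique projection of $m'$ under
$\mu'\propto\mu/\beta$.

Choose $\gamma\in(0,1)$ with $\osc(m'-f)\le\gamma\osc u$. Then choose
$t\in\RR$ so that all values of $m'-f+(1-\gamma)t$ lie in
$[\gamma\min u,\gamma\max u]$. Take $\cX$ as the state space. From $x$, move to
a minimizer or a maximizer of $u$, with probabilities chosen so that
\[
\gamma\,\EE[u(x')\mid x]=m'(x)-f(x)+(1-\gamma)t .
\]
Let the reward be $f(x)-\gamma\EE[f(x')\mid x]$. Then $Q^*=f\in\cF$, while
\[
T(g+t)=f+\gamma\,\EE[u(x')\mid\cdot\,]+\gamma t=m'+t .
\]
The unique projection of $m'+t$ under $\mu'$ is $g+t$. So the iteration started
at $g+t$ stays there. Since $u$ is not constant, $g+t\ne Q^*$, and (D) fails.
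\qed

\section{Proof of Theorem \ref{theo:ood}}
\label{pf:ood}

We use a single concentration inequality throughout.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_n$ be independent copies of $Z\in[-1,1]$, and let $t\in(0,1]$
and $u>0$. With probability at least $1-e^{-u}$,
\[
\frac1n\sum_iZ_i\ \ge\ \EE Z-t\,\EE Z^2-\frac u{tn}.
\]
In particular, for fixed $g,g':\cX\to[0,1]$, with probability at least
$1-e^{-u}$,
\begin{equation}\label{eq:conc}
\hat R(g)-\hat R(g')\ \ge\
\|g-m\|_2^2-\|g'-m\|_2^2-4t\|g-g'\|_2^2-\frac u{tn}.
\end{equation}
\end{lemma}
\begin{proof}
Since $e^z\le1+z+z^2$ for $z\le1$, we have
$\EE e^{-tZ}\le\exp(-t\EE Z+t^2\EE Z^2)$. The first claim follows from Markov's
inequality. For the second, take $Z=(g(X)-Y)^2-(g'(X)-Y)^2$, which satisfies
$|Z|\le1$ and $|Z|\le2|g(X)-g'(X)|$.
\end{proof}

Fix $f$, and abbreviate
\[
c=c(f),\qquad\kappa=\frac{32\Lambda^2}{\theta^3},\qquad
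\varepsilon_n=\frac{9\Lambda^2}{\theta^2}\sqrt{\frac{c\ell}n},\qquad
g_\delta=g-\theta S_\delta(g-f).
\]
Then $\lambda=\kappa\ell/n$ and $\kappa\ge256$. Since $N\ge n$,
\begin{equation}\label{eq:eps}
\frac1N+\Lambda\sqrt{\frac{2\lambda c}\theta}
=\frac1N+\frac{8\Lambda^2}{\theta^2}\sqrt{\frac{c\ell}n}\le\varepsilon_n .
\end{equation}

A function whose objective in \eqref{eq:erm} is at most that of $0$ has
$I\le1+1/\lambda\le1+n/256$, and hence $I\le n$ because $I$ is an integer.
There are finitely many such functions, so minimizers exist. By
Definition \ref{defi:price}, every minimizer satisfies
\begin{equation}\label{eq:opt}
I(\hat g)\le n,\qquad
\hat R(\hat g)+\lambda I(\hat g)\le\hat R(f)+\lambda c,\qquad
\hat R(\hat g)-\hat R(\hat g_\delta)\le\lambda c\quad(\delta\in D).
\end{equation}
These are the only properties of $\hat g$ that we use. The greedy procedure for
stacks also has them, with $c=1$ and any $f\in\cF$. It starts with risk at most
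$\hat R(f)\le1$ and gains more than $\lambda$ per unit of height, which gives
the first two. Its stopping rule gives the third.

The next lemma is deterministic. Its parameter $s$ will pay for the reuse of
data in \eqref{eq:fqi}.

\begin{lemma}\label{lem:step}
Let $\hat g$ satisfy \eqref{eq:opt}, let $s\ge0$, and put
$u=\ell(I(\hat g)+s)$. Suppose \eqref{eq:conc} holds for the pair $(\hat g,f)$
with $t=1/8$, and for all pairs $(\hat g,\hat g_\delta)$, $\delta\in D$, with
$t=1/4$. Then
\begin{align}
\lambda I(\hat g)&\le\tfrac43\lambda c+\tfrac83\|m-f\|_2^2+\tfrac13\lambda s,
\label{eq:size}\\
\ood{\hat g-f}&\le(1+3\theta)\ood{m-f}+\varepsilon_n
+\tfrac\theta2\sqrt{\lambda s}.\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
\emph{The size of the fit.} We have
$\frac12\|\hat g-f\|_2^2\le\|\hat g-m\|_2^2+\|m-f\|_2^2$ and
$8\ell/n\le\lambda/4$. So \eqref{eq:conc} for $(\hat g,f)$ gives
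\[
\hat R(\hat g)-\hat R(f)\ge-2\|m-f\|_2^2-\tfrac\lambda4(I(\hat g)+s).
\]
Together with the second inequality of \eqref{eq:opt}, this is \eqref{eq:size}.

\emph{The excess over a band.} Fix $\delta\in D$, and write
\[
S=S_\delta(\hat g-f),\qquad w=|S|=(|\hat g-f|-\delta)_+,\qquad
z=(|m-f|-\delta)_+ .
\]
Pointwise, $S\cdot(\hat g-f)=w(w+\delta)$ and $S\cdot(m-f)\le w(z+\delta)$.
When we subtract, $\delta$ cancels:
\[
S\cdot(\hat g-m)\ge w^2-wz .
\]
Since $\hat g_\delta=\hat g-\theta S$, Cauchy--Schwarz now gives
\[
\|\hat g-m\|_2^2-\|\hat g_\delta-m\|_2^2
\ge2\theta\big(\|w\|_2^2-\|w\|_2\|z\|_2\big)-\theta^2\|w\|_2^2 .
\]
We also have $\|\hat g-\hat g_\delta\|_2=\theta\|w\|_2$. So \eqref{eq:conc} and
the third inequality of \eqref{eq:opt} yield
\[
(1-\theta)\|w\|_2^2-\|w\|_2\|z\|_2\le\frac{\lambda c+4u/n}{2\theta}.
\]
Solving this quadratic inequality, and using $\theta\le1/2$,
\begin{equation}\label{eq:band}
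\|w\|_2\le(1+2\theta)\|z\|_2+\sqrt{\frac{\lambda c+4u/n}\theta}.
\end{equation}

\emph{Combining the two.} By \eqref{eq:size},
\[
\frac{4u}n=\frac4\kappa\big(\lambda I(\hat g)+\lambda s\big)
\le\lambda c+\frac{11}\kappa\|m-f\|_2^2+\frac6\kappa\lambda s .
\]
Our choice of $\kappa$ gives $\Lambda\sqrt{11/(\kappa\theta)}\le\theta$ and
$\Lambda\sqrt{6/(\kappa\theta)}\le\theta/2$. Hence \eqref{eq:band} implies
\[
\Lambda\|w\|_2\le(1+2\theta)\Lambda\|z\|_2
+\Lambda\sqrt{\frac{2\lambda c}\theta}+\theta\|m-f\|_2
+\frac\theta2\sqrt{\lambda s}.
\]
Let $\delta_0\in[0,1]$ attain the minimum defining $\ood{m-f}$, and take
$\delta$ to be $\delta_0$ rounded up to the grid. Rounding up can only decrease
$z$, so
\[
\delta+(1+2\theta)\Lambda\|z\|_2\le\frac1N+(1+2\theta)\ood{m-f}.
\]
Finally, $\ood{\hat g-f}\le\delta+\Lambda\|w\|_2$. The last two displays,
\eqref{eq:sandwich} and \eqref{eq:eps} give \eqref{eq:step}.
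\end{proof}

It remains to check the hypotheses of the lemma. By \eqref{eq:capacity},
\begin{equation}\label{eq:kraft}
\sum_{g:\,I(g)\le n}e^{-\ell I(g)}
\le\sum_{j\ge1}\Big(\frac p{4(N+1)}\Big)^j\le\frac p{3(N+1)}.
\end{equation}
For each $g$ with $I(g)\le n$, apply Lemma \ref{lem:conc} with $u=\ell I(g)$ to
the $N+2$ pairs $(g,f)$ and $(g,g_\delta)$, using the required values of $t$.
By \eqref{eq:kraft}, all these inequalities hold together with probability at
least $1-p$. On that event, \eqref{eq:step} with $s=0$ is the theorem.
\qed

\section{Proof of Proposition \ref{prop:cov}}
\label{pf:cov}

Let $\delta$ attain the minimum defining $\ood v$, and put $w=(|v|-\delta)_+$.
Then $\ood v=\delta+\Lambda\|w\|_2$ and $Mv\le\delta+Mw$.

In case (i), Jensen's inequality and \eqref{eq:smooth} give
$Mw\le(M(w^2))^{1/2}\le\sqrt C\|w\|_2$ everywhere. Hence
$\ood{Mv}\le\|Mv\|_\infty\le\ood v$. The same calculation applies to $s_0$.

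In case (ii), the condition on $s_0$ follows from $K\le\Lambda$. If $\|w\|_2=0$,
then $Mw=0$ almost everywhere and we are done. Otherwise put
$t=\Lambda\|w\|_2/2$. For $y\ge0$ we have $(y-t)_+^2\le y^q/t^{q-2}$. Therefore
\[
\|(Mw-t)_+\|_2^2\le\frac{K^q\|w\|_2^q}{t^{q-2}}
=\frac{2^{q-2}K^q}{\Lambda^{q-2}}\|w\|_2^2=\frac14\|w\|_2^2 .
\]
Using the threshold $\delta+t$ in \eqref{eq:norm}, we conclude that
\[
\ood{Mv}\le\delta+t+\Lambda\|(Mw-t)_+\|_2\le\delta+\Lambda\|w\|_2=\ood v .
\]
This proves the proposition. \qed

\section{Proof of Theorem \ref{theo:fqi}}
\label{pf:fqi}

We keep the notation of Section \ref{pf:ood}. Each fixed $Q\in\cG$ defines a
regression problem with independent examples, labels
$r_i+\gamma\max_{a'}Q(s_i',a')\in[0,1]$, and conditional mean $TQ$. For every
pair $(Q,g)$ with $I(Q),I(g)\le n$, apply Lemma \ref{lem:conc} in this problem
to the same $N+2$ pairs as before, now with $u=\ell(I(g)+I(Q))$. By
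\eqref{eq:kraft}, the total failure probability is at most
$(N+2)\big(p/(3(N+1))\big)^2\le p$. On the remaining event,
Lemma \ref{lem:step} applies in every round, with $\hat g=Q_{k+1}$, $m=TQ_k$
and $s=I(Q_k)$.

Write
\[
\zeta=\ood{f-Q^*},\qquad\Delta_k=\ood{Q_k-f},\qquad
\sigma_k=\sqrt{\lambda I(Q_k)},\qquad B_k=\ood{TQ_k-f}.
\]
Since $|TQ_k-Q^*|\le\gamma M(Q_k-Q^*)$, Assumption \ref{assu:cov} gives
\[
B_k\le\gamma\ood{Q_k-Q^*}+\zeta\le\gamma\Delta_k+2\zeta .
\]
From \eqref{eq:step}, and from the square root of \eqref{eq:size} combined with
\eqref{eq:sandwich} and \eqref{eq:eps}, we get
\[
\Delta_{k+1}\le(1+3\theta)B_k+\varepsilon_n+\tfrac\theta2\sigma_k,\qquad
\sigma_{k+1}\le\varepsilon_n+2B_k+\tfrac35\sigma_k .
\]
We follow the error and the size together through
$\Psi_k=\Delta_k+2\theta\sigma_k$. The two inequalities give
\[
\Psi_{k+1}\le(1+7\theta)B_k+2\varepsilon_n+\tfrac{17}{20}\cdot2\theta\sigma_k .
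\]
Let $\varrho=1-(1-\gamma)/7$. Then $\varrho\ge6/7\ge17/20$. Since
$7\theta\le(1-\gamma)/2$, we also have $(1+7\theta)\gamma\le\varrho$ and
$1+7\theta\le3/2$. Thus
\[
\Psi_{k+1}\le\varrho\,\Psi_k+3\zeta+2\varepsilon_n .
\]
As $\Psi_0\le1+\sqrt\lambda\le1+\varepsilon_n$, induction gives
\[
\Psi_k\le\varrho^k+\frac{21\zeta+14\varepsilon_n}{1-\gamma}.
\]
The first claim follows from $\ood{Q_k-Q^*}\le\Psi_k+\zeta$.

For the second, let $(s_t,a_t)$ be a trajectory of $\pi_k$. For every bounded
$v$,
\[
\EE\max_a|v(s_{t+1},a)|=\EE\,Mv(s_t,a_t)\le\EE\max_aMv(s_t,a).
\]
By induction on $t$ and Assumption \ref{assu:cov}, it follows that
$\EE\max_a|v(s_t,a)|\le\ood v$ for all $t$ and all bounded $v$. Since $a_t$
maximizes $Q_k(s_t,\cdot)$,
\[
\max_aQ^*(s_t,a)-Q^*(s_t,a_t)\le2\max_a|Q_k-Q^*|(s_t,a).
\]
By the Bellman equation, the discounted sum of the expected left-hand sides
telescopes to $V^*-V(\pi_k)$. This proves the claim.
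\qed

\section{Proof of Theorem \ref{theo:explore}}
\label{pf:explore}

Put $\omega=\lambda c=\tau^2/(3CJ)$, and note that $C\ge1$. Since
$1/N\le\tau\le(1-\gamma)/4$, we can choose $\delta\in D$ with
\[
\frac{3\tau}{1-\gamma}\le\delta\le\frac{4\tau}{1-\gamma}.
\]
For $g\in\cG$, write $w_g=(f-\delta-g)_+$, so that $g+w_g=\max(g,f-\delta)$ is
an edit of $g$. Write $m_j=TQ_j$.

\paragraph{Concentration.}
Comparing with the zero function in \eqref{eq:bonus} gives
$\lambda I(g_j)\le1+\lambda+2\tau\le3$. Also $3/\lambda\le n$, so
\eqref{eq:capacity} applies and minimizers exist. Let
$u=3(L+\log(3J/p))/\lambda$. The condition on $n$ says that $4u/n\le\omega$.

Condition on the rounds before $j$. For each $g$ with $I(g)\le3/\lambda$, apply
Lemma \ref{lem:conc} three times: in the form \eqref{eq:conc} under $P_j$ with
$t=1/4$, to $Z=w_g(\tilde X)$ with $t=1/2$, and to $Z=g(X)-Y$ with $t=\tau$.
This gives
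\begin{align}
\hat R(g)-\hat R(g+w_g)&\ge
\EE_{P_j}\big[(g-m_j)^2-(g+w_g-m_j)^2-w_g^2\big]-\omega,\label{eq:c1}\\
\frac1n\sum_iw_g(\tilde x_i)&\ge\frac12\EE_\mu w_g-\frac\omega2,\label{eq:c2}\\
\frac1n\sum_i(g(x_i)-y_i)&\ge\EE_{P_j}(g-m_j)-\tau-\frac\omega{4\tau}.
\label{eq:c3}
\end{align}
The probability that one of these fails in round $j$ is at most
$3e^{3L/\lambda-u}\le p/J$. From now on, assume that they hold in all rounds.

\paragraph{Optimism.}
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
m_j\ge f-\delta\ \text{ everywhere},\qquad
\EE_\mu w_{g_j}\le\frac\tau{CJ}.
\end{equation}
Suppose this holds in the earlier rounds. Since $Q_j$ is the minimum of $1$ and
the earlier fits, we have $(f-\delta-Q_j)_+\le\sum_{i<j}w_{g_i}$, whose
$\mu$-mean is at most $\tau/C$. By \eqref{eq:smooth}, whenever $s$ is drawn from
a transition law or from the initial law,
\begin{equation}\label{eq:next}
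\EE\max_aQ_j(s,a)\ge\EE\max_af(s,a)-\delta-\tau .
\end{equation}
Also $\|Tf-f\|_\infty\le2\tau$, because $\|f-Q^*\|_\infty\le\tau$. Hence
\[
m_j\ge Tf-\gamma(\delta+\tau)\ge f-3\tau-\gamma\delta\ge f-\delta ,
\]
which is the first half of \eqref{eq:ind}.

Now let $g=g_j$. The integrand in \eqref{eq:c1} equals $2w_g(m_j-g-w_g)$. It is
nonnegative, because $g+w_g=f-\delta\le m_j$ wherever $w_g>0$. Comparing $g$
with its edit $g+w_g$ in \eqref{eq:bonus}, and using \eqref{eq:c1} and
\eqref{eq:c2},
\[
\omega\ge\hat R(g)-\hat R(g+w_g)+\frac{2\tau}n\sum_iw_g(\tilde x_i)
\ge-\omega+\tau(\EE_\mu w_g-\omega).
\]
So $\EE_\mu w_g\le3\omega/\tau=\tau/(CJ)$, which completes the induction. In
particular,
\[
TQ_j\ge Q^*-\tau-\delta\ge Q^*-\frac{5\tau}{1-\gamma},
\]
which is the first claim.

\paragraph{The fit is not too high in its own environment.}
Compare $g=g_j$ with its edit $g'=(g-\tau)_+$. Labels are nonnegative, so
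$(g'(x_i)-y_i)^2\le(g(x_i)-\tau-y_i)^2$. Since $0\le g-g'\le\tau$, the edit
raises the bonus term by at most $2\tau^2$. Therefore
\[
\frac{2\tau}n\sum_i(g(x_i)-y_i)-\tau^2
\le\hat R(g)-\hat R(g')\le2\tau^2+\omega .
\]
With \eqref{eq:c3} and $\omega\le\tau^2/3$, this gives
\begin{equation}\label{eq:tight}
\EE_{P_j}(g_j-m_j)\le\frac52\tau+\frac{3\omega}{4\tau}\le3\tau .
\end{equation}

\paragraph{Progress.}
Since $\pi_j$ is greedy for $Q_j$, telescoping along its trajectory gives
\[
\EE\max_aQ_j(s_0,a)-V(\pi_j)=\frac{\EE_{P_j}(Q_j-m_j)}{1-\gamma}.
\]
By \eqref{eq:next}, the first term on the left is at least $V^*-\delta-2\tau$.
By \eqref{eq:smooth}, $P_j\le C\mu$. Moreover, $Q_j-Q_{j+1}=(Q_j-g_j)_+$. So
\eqref{eq:tight} yields
\[
\EE_{P_j}(Q_j-m_j)\le C\,\EE_\mu(Q_j-Q_{j+1})+3\tau .
\]
The differences $\EE_\mu(Q_j-Q_{j+1})$ sum to at most one. Averaging over $j$,
\[
\frac1J\sum_{j=1}^J\big(V^*-V(\pi_j)\big)
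\le\delta+2\tau+\frac{C/J+3\tau}{1-\gamma}\le\frac{10\,\tau}{1-\gamma}.
\]
This is the second claim. \qed

\end{document}
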